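\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\Obs}{\mathrm{Obs}}

\begin{document}

\title[Critical observability and model reduction via cores]{Critical Observability of Networks of Finite State Machines and Model Reduction via Cores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A network of Finite State Machines (FSMs) is critically observable if its labels always reveal whether some component is in a critical state. Pola, Pezzuti, De Santis and Di Benedetto proved that deleting bisimilar duplicates does not affect this property. We show that a network can be folded further, onto canonical subnetworks called cores. These depend only on its pattern, that is, on the alphabets and on which components are known to be equivalent after renaming. The network is critically observable if and only if its cores are, and observers of the cores yield a decentralized observer of the network. Both facts persist with unobservable labels, provided that the renamings preserve observability.

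The other results assume that all labels are observable. The cores occur in every family of test networks, built from copies of the components, that is valid for all networks with the given pattern. If there are $N$ components with at most $n$ states and the largest core has $\kappa$ components, verification reduces to searches over $n^{\kappa+1}$ states instead of $n^{2N}$. For each connected pattern with at least two labels per component, the shortest ambiguous trace has worst-case length $\Theta(n^{\kappa+1})$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, a recursively enumerable class of such patterns admits polynomial-time verification exactly when $\kappa$ is bounded. Finally, $(2-\frac1{N+1})^{nN}$ states suffice for a critical observer, while over large alphabets $2^{(1-o(1))nN}$ states can be necessary as $n,N\to\infty$.
\end{abstract}

\maketitle

\section{Introduction}

Safety-critical systems, such as those of air traffic management, are often built from many interacting copies of a few kinds of agents. A monitor has to tell, without delay, whether some agent is in an unsafe condition. Critical observability \cite{DeSantis} is the property that makes this possible. When the agents are Finite State Machines (FSMs) composed in parallel, the obstacle to checking it is the size of the composition. It is therefore useful to discard components before composing them.

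Pola, Pezzuti, De Santis and Di Benedetto \cite{PPDD} gave a reduction of this kind. From a network $\cN$ of $N$ FSMs with at most $n$ states, they keep one FSM in each bisimilarity class and obtain a network $\cN^{\min}$ of $N^{\min}$ FSMs. Their main theorem \cite[Theorem 4.7]{PPDD} says that $\cN$ is critically observable if and only if $\cN^{\min}$ is. The observer of $\cN^{\min}$, which has at most $2^{nN^{\min}}$ states, then serves for $\cN$ \cite[Theorem 4.8]{PPDD}. Masopust \cite{Masopust} later studied a model with unobservable labels and general critical sets. He proved that verification is PSPACE-complete there, and gave a test on two copies of the network, with $n^{2N}$ states. He also pointed out that the decomposition of the observer in \cite{PPDD} fails under partial observation.

Bisimilar FSMs have the same alphabet, so they move in lockstep. As soon as every agent has a label of its own, $\cN^{\min}=\cN$. In this paper we remove this restriction and determine how far such a reduction can go. We record in a \emph{pattern} which FSMs are equivalent after renaming. We associate with the pattern a canonical family of subnetworks, its \emph{cores}, and write $\kappa$ for the number of FSMs in the largest one. Labels are observable unless we say otherwise. The results are the following.
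\begin{enumerate}
\item A network is critically observable if and only if its cores are, and observers of the cores give an observer of the network (Theorems \ref{thmain} and \ref{thobs}). The two theorems of \cite{PPDD} are the case of identity renamings. If the pattern records bisimilarity then $\kappa\le N^{\min}$, and $\kappa=1$ is possible with $N^{\min}=N$ arbitrarily large. The reduction also holds with unobservable labels if the renamings preserve observability (Proposition \ref{proppartial}).
\item The reduction is optimal for the information it uses. If test networks built from copies of the FSMs decide critical observability for all networks with a given pattern, then every core occurs in one of them (Theorem \ref{thopt}).
\item Each core is checked on at most $n^{\kappa+1}$ states. For connected patterns with at least two labels per FSM, this is the exact worst-case order of the length of a shortest ambiguous trace. For recursively enumerable classes of such patterns, and unless $\mathrm{FPT}=\mathrm{W}[1]$, verification is polynomial if and only if $\kappa$ is bounded (Theorem \ref{thdich}).
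\item The bound $2^{nN}$ on the size of a critical observer improves to $(2-\frac1{N+1})^{nN}$. Over unrestricted alphabets, no base smaller than $2$ works for all $N$ (Theorems \ref{thupper} and \ref{thlower}).
\end{enumerate}
Cores come from graph theory \cite{HN} and from the minimization of database queries \cite{CM,SY}. This connection and other related work are discussed at the end.

Section \ref{sec2} fixes the model. Section \ref{sec3} treats verification and observers for an unreduced network. Section \ref{sec4} contains the reduction and its optimality. Section \ref{sec5} gives applications, and Section \ref{sec6} the discussion.

\section{Networks of Finite State Machines and critical observability}\label{sec2}

\subsection{Notation}
We write $\mathbb N$ for the nonnegative integers, $[a;b]$ for the integers from $a$ to $b$, $\Sigma^*$ for the words over $\Sigma$, and $|w|$ for the length of a word. Maps between alphabets act on words letter by letter. For a map $f:\Sigma\to\Sigma'$ and $b\in\Sigma'$, let $f^*(b)$ be the possibly empty word that lists $f^{-1}(b)$ in some fixed order. Concatenation extends $f^*$ to all words over $\Sigma'$. If $f$ is injective, $f^*$ erases the labels outside $f(\Sigma)$ and applies $f^{-1}$ to the others.

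\subsection{Networks of Finite State Machines}
An FSM $M=(X,X^0,\Sigma,\delta,C)$ has a finite state set $X$, a nonempty set $X^0$ of initial states, a finite nonempty alphabet $\Sigma$, a transition map $\delta:X\times\Sigma\to2^X$ and a set $C\subseteq X$ of critical states. The map $\delta$ is extended to sets and words as usual. Put
\[
L_0(M)=\{w:\delta(X^0,w)\setminus C\ne\varnothing\},\qquad
L_1(M)=\{w:\delta(X^0,w)\cap C\ne\varnothing\}.
\]
The set of traces is $L(M)=L_0(M)\cup L_1(M)$.

A network $\cN$ is a finite nonempty family of FSMs $M_j=(X_j,X_j^0,\Sigma_j,\delta_j,C_j)$. We refer to its members by their indices and write $j\in\cN$. Throughout, $N$ is the number of FSMs in $\cN$ and $n$ is an upper bound on the numbers $|X_j|$. The alphabet of $\cN$ is $\Sigma_\cN=\bigcup_j\Sigma_j$, and $w|_j$ is the projection of $w$ onto $\Sigma_j$. The network is \emph{connected} if the graph joining FSMs with a common label is connected.

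The parallel composition $\bM(\cN)$ has state set $\prod_jX_j$ and initial set $\prod_jX_j^0$. A label is executed jointly by all FSMs whose alphabet contains it, while the others stay where they are. As in \cite{PPDD}, a state is critical when at least one coordinate is critical. By induction on $|w|$, the set of states reached under $w$ is $\prod_j\delta_j(X_j^0,w|_j)$. Hence
\begin{equation}\label{eqprod}
\begin{aligned}
w\in L_0(\bM(\cN))&\iff w|_j\in L_0(M_j)\text{ for all }j,\\
w\in L_1(\bM(\cN))&\iff w|_j\in L(M_j)\text{ for all }j\text{, and }w|_i\in L_1(M_i)\text{ for some }i.
\end{aligned}
\end{equation}

\subsection{Critical observability and observers}
Following \cite{Masopust}, we compare runs from all initial states at once.

\begin{definition}
A trace in $L_0(M)\cap L_1(M)$ is \emph{ambiguous}. The FSM $M$ is \emph{critically observable} if it has no ambiguous trace. A \emph{critical observer} for $M$ is a deterministic FSM with outputs in $\{0,1\}$ whose output after any $w\in L_c(M)$ is $c$, for $c=0,1$.
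\end{definition}

We take observers to be complete, since missing transitions can be replaced by self-loops. A network is called critically observable when its composition is.

\section{Verification and design of critical observers}\label{sec3}

We first note that a test for ambiguity needs a second copy of only one FSM at a time.

\begin{definition}
A word $w\in\Sigma_\cN^*$ is a \emph{witness of $\cN$ at $i$} if $w|_j\in L_0(M_j)$ for all $j\in\cN$ and $w|_i\in L_1(M_i)$.
\end{definition}

\begin{proposition}\label{propwit}
The ambiguous traces of $\bM(\cN)$ are exactly the witnesses of $\cN$. If there is a witness at $i$, there is one of length less than $n^{N+1}$. Its existence can be decided in time $O(N|\Sigma_\cN|\,n^{N+2})$.
\end{proposition}

\begin{proof}
The first claim follows from \eqref{eqprod}, since $L_0(M_j)\subseteq L(M_j)$. Add a second copy of $M_i$ to $\cN$. The witnesses at $i$ are the words that can lead this copy to a critical state and all the original FSMs to noncritical states. This is a reachability problem on at most $n^{N+1}$ states, which gives the length bound. As in \cite{CR}, execute each label one coordinate at a time. The resulting graph has $O(N|\Sigma_\cN|n^{N+1})$ vertices and $O(N|\Sigma_\cN|n^{N+2})$ edges, and a graph search gives the time bound.
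\end{proof}

The subset observer of $\bM(\cN)$ has at most $2^{nN}$ states \cite[Corollary 3.6]{PPDD}. We improve this by enlarging the estimates as far as possible. Jir\'askov\'a and Pighizzini \cite{JP} used this idea for a single self-verifying automaton, where it gives the sharper bound $O(3^{n/3})$. The count below is, up to a polynomial factor, the bound of \cite{FGLS} on minimal hitting sets.

\begin{theorem}\label{thupper}
If $\bM(\cN)$ is critically observable, it has a critical observer with at most $(2-\frac1{N+1})^{nN}$ states.
\end{theorem}

\begin{proof}
Let $V$ be the disjoint union of the sets $X_j$, and let $d=N+1$. For $z\subseteq V$ put $z\cdot w=\bigcup_j\delta_j(z\cap X_j,w|_j)$. Call $z$ \emph{mixed} if it contains a noncritical state of every FSM and at least one critical state. Call $z$ \emph{safe} if no $z\cdot w$ is mixed. The set $z^0=\bigcup_jX_j^0$ is safe by Proposition \ref{propwit}. Subsets and successors of safe sets are safe. An unsafe set has an unsafe subset with at most $d$ elements: take one predecessor of each of $d$ states that make $z\cdot w$ mixed.

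The states of the observer are the maximal safe sets. It starts in one containing $z^0$, and under $\sigma$ it moves from $z$ to one containing $z\cdot\sigma$. Its output is $0$ if $z$ contains a noncritical state of every FSM, and $1$ otherwise. After $w$, its state $z$ contains $z^0\cdot w$. If $w\in L_0(\bM(\cN))$, the output is therefore $0$. If $w\in L_1(\bM(\cN))$, then $z$ contains a critical state and is not mixed, so the output is $1$.

To count the states, for $Y\subseteq V$ let
\[
S(Y)=\sum_{z\text{ maximal safe},\ z\cap Y=\varnothing}d^{\,|Y|-|V\setminus z|}.
\]
We show $S(Y)\le1$ by downward induction on $|Y|$. If $V\setminus Y$ is safe, as it is for $Y=V$, only $z=V\setminus Y$ can contribute. Otherwise $V\setminus Y$ contains an unsafe set $E$ with $|E|\le d$. Every safe set misses an element of $E$, so $S(Y)\le d^{-1}\sum_{v\in E}S(Y\cup\{v\})\le1$.

By the binomial theorem, each maximal safe set contributes exactly $1$ to the sum $\sum_Y(1-1/d)^{|Y|}S(Y)$. This sum is at most $(2-1/d)^{|V|}$.
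\end{proof}

The base in Theorem \ref{thupper} tends to $2$ with $N$. To show that it must, we use the following form of Natarajan's lemma, due to Haussler and Long. A set $\Theta\subseteq\cT^D$ \emph{shatters} a set $E$ of coordinates if there are two-element sets $T_c\subseteq\cT$, $c\in E$, such that every element of $\prod_{c\in E}T_c$ is the restriction of a member of $\Theta$.

\begin{lemma}[\cite{HL}]\label{lemnat}
If $\Theta\subseteq\cT^D$ shatters no set of more than $d$ coordinates, then $|\Theta|\le\sum_{k\le d}\binom Dk\binom{|\cT|}2^k$.
\end{lemma}

\begin{theorem}\label{thlower}
For every $\eta>0$ and all sufficiently large $n$ and $N$, there is a critically observable network of $N$ FSMs with at most $n$ states each, all of whose critical observers have at least $2^{(1-\eta)nN}$ states. Its alphabet grows exponentially with $nN$.
\end{theorem}

\begin{proof}
Fix an odd $\ell\ge3$ with $\log_2(2\ell+2)\le\eta\ell/2$. Let $\cT$ be the family of subsets of $[1;\ell]$ of size $(\ell+1)/2$. Any two of them intersect, and $|\cT|\ge2^\ell/(\ell+1)$. Put $B=\binom{|\cT|}2$ and fix $q$ with $(3q)^B\le2^q$. Let $g=\lfloor N/(\ell q)\rfloor$ and $r=\lfloor(n-4)/q^{\ell-1}\rfloor$.

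\emph{The network.} Index $g\ell q$ of the FSMs by $[1;g]\times[1;\ell]\times\mathbb Z_q$. A \emph{column} is a triple $c=(a,b,y)\in[1;g]\times[1;r]\times\mathbb Z_q^\ell$. At position $s\in[1;\ell]$ it passes through the FSM $(a,s,y_s)$. There are $D=grq^\ell$ columns, and at most $n-4$ pass through any FSM. For $t\subseteq[1;\ell]$, let $c[t]$ be the set of FSMs at the positions in $t$.

Each FSM has one state for each column through it, and four more states: $\mathit{start}$, $\mathit{idle}$, $\mathit{ok}$ and $\mathit{bad}$. Only $\mathit{start}$ is initial and only $\mathit{bad}$ is critical. All FSMs have the same alphabet, with the following labels and transitions.
\begin{itemize}
\item There is a label for each map $\theta$ from the columns to $\cT$. In FSM $j$ it leads from $\mathit{start}$ to $\mathit{idle}$ and to every column $c$ with $j\in c[\theta(c)]$.
\item There is a label $(c,c',J,i)$ for all columns $c\ne c'$, all sets $J$ of $\ell+1$ FSMs and all $i\in J$. In an FSM outside $J$ it leads from $\mathit{idle}$ to $\mathit{ok}$. In an FSM of $J$ it leads from the states $c$ and $c'$, where present, to $\mathit{ok}$, except that in FSM $i$ it leads from $c'$ to $\mathit{bad}$.
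\end{itemize}
Only a trace of the form $\theta\,(c,c',J,i)$ can reach a critical state. Such a word is a trace if and only if $J\subseteq c[\theta(c)]\cup c'[\theta(c')]$. By cardinality, the two sets then partition $J$. So after $\theta$, exactly one of $c,c'$ is a possible state of FSM $i$. All runs end in a noncritical state if $i\in c[\theta(c)]$, and all end in a critical state otherwise. Thus the network is critically observable.

\emph{The lower bound.} Let $\Theta$ be the set of labels $\theta$ that lead a critical observer to one given state. Suppose that $\Theta$ shatters more than $BD/q$ columns. Then more than $D/q$ of them carry the same pair $T_c=\{t,t'\}$. Let $I=t\cap t'\ne\varnothing$. Adding multiples of the indicator vector of $I$ to $y$ splits the columns into $D/q$ classes. Hence two of these columns, $c\ne c'$, lie in one class. They pass through the same FSMs at positions outside $I$, and through different FSMs at each position in $I$.

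Choose $\theta,\theta'\in\Theta$ with $\theta(c)=\theta'(c')=t$ and $\theta(c')=\theta'(c)=t'$. The set
\[
J=c[t]\cup c'[t']=c[t']\cup c'[t]
\]
has $\ell+1$ elements. Pick $i\in c[t\setminus t']=c'[t\setminus t']$. Then $\theta\,(c,c',J,i)$ is in $L_0$ and $\theta'\,(c,c',J,i)$ is in $L_1$. The observer gives the same output on both, a contradiction.

By Lemma \ref{lemnat},
\[
|\Theta|\le\sum_{k\le BD/q}\binom DkB^k\le q^{BD/q}(1+B/q)^D\le(3q)^{BD/q}\le2^D.
\]
So the observer has at least $(|\cT|/2)^D\ge2^{(1-\eta/2)\ell D}$ states. Finally, $\ell D=(g\ell q)(rq^{\ell-1})=(1-o(1))nN$ as $n,N\to\infty$.
\end{proof}

A bank of observers is a single observer on the product of their state sets. Hence the $nN$ bits used by the local observers of \cite{PPDD} are asymptotically optimal in the worst case, whatever the fusion rule. Substantial savings have to come from the structure of the network.

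\section{Model reduction via cores}\label{sec4}

\subsection{Patterns and morphisms}
We begin by describing the information that the reduction uses.

\begin{definition}
A \emph{pattern} $\cG$ consists of alphabets $\Sigma_1,\dots,\Sigma_N$ and possibly empty sets $\cG(i,j)$ of bijections $\Sigma_i\to\Sigma_j$. Each $\cG(i,i)$ contains the identity, and the sets are closed under inversion and composition. An \emph{instance} of $\cG$ is a network $\cN$ with these alphabets such that
\[
\pi(L_c(M_i))=L_c(M_j)\qquad\text{for all }\pi\in\cG(i,j)\text{ and }c=0,1.
\]
\end{definition}

For a given network one may take all bijections with this property, or only those known from the way it was built. One may also take those under which the FSMs become bisimilar. Indeed, a bisimulation that matches initial states and respects critical states preserves $L_0$ and $L_1$. None of these choices involves composing FSMs.

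A \emph{derived network} is a network of renamed copies of the FSMs of $\cN$. Formally, each member $k$ is specified by an index $\tau(k)\in[1;N]$ and a bijection $\lambda_k$ from $\Sigma_{\tau(k)}$ onto an alphabet $\Sigma_k$. In each instance it denotes the FSM $\lambda_k(M_{\tau(k)})$. In particular, $\cN$ and its subnetworks are derived networks. For members $k,k'$ of any derived networks, put $\cG(k,k')=\lambda_{k'}\,\cG(\tau(k),\tau(k'))\,\lambda_k^{-1}$.

\begin{definition}
A \emph{morphism} $\cP\to\cQ$ of derived networks is a pair $(h,f)$, where $h$ maps the members of $\cP$ to members of $\cQ$, $f$ maps $\Sigma_\cP$ to $\Sigma_\cQ$, and the restriction of $f$ to $\Sigma_k$ belongs to $\cG(k,h(k))$ for every $k\in\cP$. We write $(\cP,p)\to(\cQ,q)$ when $h(p)=q$.
\end{definition}

Morphisms can be composed, and they depend only on the pattern. The map $f$ may identify labels, provided that no FSM uses two identified labels. A morphism with $h$ and $f$ bijective is an isomorphism.

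\begin{lemma}\label{lempull}
Let $(h,f):\cP\to\cQ$ be a morphism. In every instance, for $w\in\Sigma_\cQ^*$, $k\in\cP$ and $c=0,1$,
\[
f^*(w)|_k\in L_c(M_k)\iff w|_{h(k)}\in L_c(M_{h(k)}).
\]
In particular, if $w$ is a witness of $\cQ$ at $h(p)$, then $f^*(w)$ is a witness of $\cP$ at $p$.
\end{lemma}

\begin{proof}
The restriction $\pi$ of $f$ to $\Sigma_k$ is a bijection onto $\Sigma_{h(k)}$. So $f^*(b)|_k$ is the single label $\pi^{-1}(b)$ if $b\in\Sigma_{h(k)}$, and is empty otherwise. Hence $\pi(f^*(w)|_k)=w|_{h(k)}$. The claim follows because $\pi\in\cG(k,h(k))$.
\end{proof}

\begin{definition}
A \emph{core of $\cN$ at $i$} is a subnetwork $\cK$ containing $i$, with as few FSMs as possible, that admits a morphism $(\cN,i)\to(\cK,i)$.

Say that $i$ \emph{covers} $j$ if there is a morphism $(\cN,i)\to(\cN,j)$. This is a preorder. Choose representatives $i_1,\dots,i_m$ of its maximal classes. Thus every $j$ is covered by some $i_t$, and any $j$ that covers $i_t$ is covered by $i_t$. Let $\cK_t$ be a core at $i_t$. We call $\cK_1,\dots,\cK_m$ \emph{the cores} of the pattern, and let $\kappa$ be the largest number of FSMs in one of them.
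\end{definition}

\begin{lemma}\label{lemcore}
For each $t\in[1;m]$:
\begin{enumerate}
\item[(i)] every morphism $(\cK_t,i_t)\to(\cK_t,i_t)$ is an isomorphism;
\item[(ii)] some morphism $\cN\to\cK_t$ is the identity on $\cK_t$;
\item[(iii)] for every $\alpha:(\cN,j)\to(\cK_t,i_t)$ there is $\gamma:(\cK_t,i_t)\to(\cN,j)$ such that $\alpha\gamma$ is an isomorphism;
\item[(iv)] up to isomorphism, $\cK_t$ depends only on the class of $i_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\varphi:(\cN,i_t)\to(\cK_t,i_t)$. Let $\psi$ be as in (i). Then $\psi\varphi$ maps $\cN$ into the image of $\psi$. By minimality, $\psi$ is surjective on FSMs. It is then surjective on labels too, and so bijective on both. For (ii), follow $\varphi$ by the inverse of its restriction to $\cK_t$.

In (iii), $j$ covers $i_t$, so $i_t$ covers $j$. Let $\gamma$ be the restriction to $\cK_t$ of a morphism $(\cN,i_t)\to(\cN,j)$, and apply (i). For (iv), two cores at members of one class have morphisms in both directions that match these members. Both composites are isomorphisms by (i), hence so are the two morphisms.
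\end{proof}

\subsection{The reduction}
We can now state the main results.

\begin{theorem}\label{thmain}
For every instance $\cN$ of a pattern with cores $\cK_1,\dots,\cK_m$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\bM(\cN)$ is critically observable;
\item[(ii)] $\bM(\cK_t)$ is critically observable for every $t$;
\item[(iii)] no $\cK_t$ has a witness at $i_t$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Proposition \ref{propwit} throughout. By Lemmas \ref{lemcore}(ii) and \ref{lempull}, a witness of $\cK_t$ at any $k$ gives a witness of $\cN$ at $k$. So (i) implies (ii). Clearly (ii) implies (iii).

Suppose that $\cN$ has a witness at $j$. Choose $i_t$ covering $j$, and restrict a morphism $(\cN,i_t)\to(\cN,j)$ to $\cK_t$. By Lemma \ref{lempull}, $\cK_t$ has a witness at $i_t$. So (iii) implies (i).
\end{proof}

\begin{theorem}\label{thobs}
Let $\Obs_t$ be any critical observer for $\bM(\cK_t)$, $t\in[1;m]$. For each $j\in\cN$ choose $t=t(j)$ and a morphism $(h_j,f_j):(\cK_t,i_t)\to(\cN,j)$. Let $\Obs^j$ be a copy of $\Obs_t$ that reads $f_j^*(b)$ whenever the label $b$ occurs. Then the machines $\Obs^j$, with the OR of their outputs, form a critical observer for $\bM(\cN)$.
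\end{theorem}

\begin{proof}
Apply \eqref{eqprod} and Lemma \ref{lempull}. If $w\in L_0(\bM(\cN))$, then $f_j^*(w)\in L_0(\bM(\cK_{t(j)}))$ for every $j$, so all outputs are $0$. If $w\in L_1(\bM(\cN))$, then every projection of $w$ is a trace, and $w|_j\in L_1(M_j)$ for some $j$. For this $j$ we get $f_j^*(w)\in L_1(\bM(\cK_{t(j)}))$, so $\Obs^j$ outputs $1$.
\end{proof}

\begin{remark}
Suppose that $\cG$ contains the identity maps between bisimilar FSMs. Choose representatives of the bisimilarity classes that include $i_t$. Sending each FSM to its representative and fixing all labels is a morphism, so $\kappa\le N^{\min}$. If $\cG$ contains nothing else, every morphism preserves the classes, and all cores can be taken equal to $\cN^{\min}$. All the machines $\Obs^j$ then read the same word, so one observer suffices. This recovers Theorems 4.7 and 4.8 of \cite{PPDD}.
\end{remark}

The reduction extends to partial observation. Let some labels, possibly shared ones, be unobservable, and let $\omega$ erase them. As in \cite{Masopust}, $M$ is then critically observable if $\omega(L_0(M))\cap\omega(L_1(M))=\varnothing$. An observer must output $c$ on $\omega(L_c(M))$.

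\begin{proposition}\label{proppartial}
If the bijections of $\cG$ preserve observability of labels, Theorems \ref{thmain} and \ref{thobs} hold under partial observation. Here a witness at $i$ is a pair $(w,w')$ of traces of $\bM(\cN)$ with $\omega(w)=\omega(w')$, $w\in L_0(\bM(\cN))$ and $w'|_i\in L_1(M_i)$.
\end{proposition}

\begin{proof}
By \eqref{eqprod}, critical observability is again the absence of witnesses. For a morphism $(h,f)$, the maps $f^*$ and $\omega$ commute. Applying the equivalence in Lemma \ref{lempull} to $w$ and $w'$ shows that a witness $(w,w')$ at $h(p)$ gives the witness $(f^*(w),f^*(w'))$ at $p$. The proof of Theorem \ref{thmain} uses no other property of witnesses. In Theorem \ref{thobs}, $\Obs^j$ now reads $f_j^*(\omega(w))=\omega(f_j^*(w))$, and the same proof applies.
\end{proof}

From here on all labels are observable again. Table \ref{tab} compares the tests. In its second row we give the test of \cite{Masopust} the benefit of the reduction in \cite{PPDD}. Its last row follows from Theorem \ref{thmain}(iii) and Proposition \ref{propwit}.

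\begin{table}[ht]
\begin{tabular}{lll}
\hline
Method & Searches & States per search\\ \hline
Observer of $\cN^{\min}$ \cite{PPDD} & $1$ & $2^{nN^{\min}}$\\
Two copies of $\cN^{\min}$ \cite{Masopust} & $1$ & $n^{2N^{\min}}$\\
Cores & $m\le N$ & $n^{\kappa+1}$\\ \hline
\end{tabular}
\medskip
\caption{Upper bounds for checking critical observability, once the reduced networks are known.}\label{tab}
\end{table}

The cost of finding the cores of a pattern is independent of $n$. We do not claim that it is polynomial in $N$; the analogous problem for graphs is NP-hard \cite{HN}. For verification, however, a bound on $\kappa$ is enough.

\begin{corollary}\label{corlocal}
Let $\cN$ be an instance of some pattern with $\kappa\le k$. Then $\bM(\cN)$ is critically observable if and only if every $i\in\cN$ lies in a subnetwork of at most $k$ FSMs that has no witness at $i$. This can be checked in time $O(k|\Sigma_\cN|N^kn^{k+2})$, without knowing the pattern.
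\end{corollary}

\begin{proof}
A witness of $\cN$ at $i$ projects to a witness of every subnetwork containing $i$, so the condition is sufficient. Conversely, let $\bM(\cN)$ be critically observable, and take a morphism $(\cK_t,i_t)\to(\cN,i)$. Its image has at most $k$ FSMs. A witness of the image at $i$ would give a witness of $\cK_t$ at $i_t$, contrary to Theorem \ref{thmain}. There are at most $N^k$ choices of $i$ and a subnetwork, and Proposition \ref{propwit} applies to each.
\end{proof}

\subsection{Optimality}
We now construct instances in which every witness reveals a morphism. Let $\cP$ be a derived network with labels $a_1,\dots,a_s$, and let $p\in\cP$. For $x\in\mathbb N$ put
\[
w_x=a_1a_2^2\cdots a_s^s\;(a_1a_2\cdots a_s)^{sx+1}\;a_s\cdots a_2a_1.
\]
The label $a_r$ occurs $r+sx+2$ times in $w_x$. This number determines both $r$ and $x$.

Let $U_k$, $k\in\cP$, and $U_*$ be nonempty periodic subsets of $\mathbb N$, that is, finite unions of residue classes. Put $U=U_*\cap\bigcap_kU_k$. For a member $j$ of any derived network, define the regular languages
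\begin{align*}
G_j&=\{\pi^*(w_x):k\in\cP,\ \pi\in\cG(j,k),\ x\in U_k\},\\
A_j&=\{\pi^*(w_x):\pi\in\cG(j,p),\ x\in U_p\cap U_*\}\subseteq G_j,
\end{align*}
where $\pi$ is viewed as an injection into $\Sigma_\cP$. Each bijection in $\cG(j,j')$ maps $G_j$ onto $G_{j'}$ and $A_j$ onto $A_{j'}$. Call an instance \emph{adapted} to these data if
\[
L_0(M_j)=G_j,\qquad L_0(M_j)\cap L_1(M_j)=A_j
\]
for all $j\in\cN$. The same equalities then hold in all derived networks.

\begin{lemma}\label{lemadapt}
Adapted instances exist. In each of them:
\begin{enumerate}
\item[(i)] if $x\in U$, then $w_x$ is a witness of $\cP$ at $p$;
\item[(ii)] if a derived network $\cQ$ has a witness $w$ at $q$, there is a morphism $(h,f):(\cQ,q)\to(\cP,p)$. If $\cQ$ is connected, it can be chosen so that some $x\le|w|$ lies in $U_*$ and in all $U_{h(k)}$, $k\in\cQ$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M_j$ be the disjoint union of complete deterministic automata for $G_j$ and for $G_j\setminus A_j$, with the rejecting states critical. Then $L_0(M_j)=G_j$, and $L_1(M_j)$ is the complement of $G_j\setminus A_j$. This is an adapted instance.

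For (i), take $\pi$ to be the identity in the definitions of $G_k$ and $A_p$.

For (ii), each $k\in\cQ$ satisfies $w|_k=\pi_k^*(w_{x_k})$ for some $h(k)\in\cP$, $\pi_k\in\cG(k,h(k))$ and $x_k\in U_{h(k)}$. Since $w|_q\in A_q$, we can take $h(q)=p$ and $x_q\in U_p\cap U_*$. If $b\in\Sigma_k$ and $\pi_k(b)=a_r$, then $b$ occurs $r+sx_k+2$ times in $w$. So two members $k,k'$ that share $b$ satisfy $\pi_k(b)=\pi_{k'}(b)$ and $x_k=x_{k'}$. The maps $\pi_k$ are therefore restrictions of a single map $f$, and $(h,f)$ is a morphism. If $\cQ$ is connected, all the $x_k$ are equal, and they are at most $|w|$.
\end{proof}

\begin{theorem}\label{thopt}
Let $\mathcal F$ be a family of derived networks such that, in every instance of $\cG$, the network $\cN$ is critically observable if and only if all members of $\mathcal F$ are. Then every core $\cK_t$ is isomorphic to a subnetwork of a member of $\mathcal F$. In particular, some member has at least $\kappa$ FSMs.
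\end{theorem}

\begin{proof}
We use Lemma \ref{lemadapt} twice, with all periodic sets equal to $\mathbb N$.

In an instance adapted to $(\cK_t,i_t)$, the network $\cK_t$ has a witness. By Theorem \ref{thmain}, so does $\cN$. Hence some $\cQ\in\mathcal F$ has a witness at some $q$, and there is a morphism $\alpha:(\cQ,q)\to(\cK_t,i_t)$.

In an instance adapted to $(\cQ,q)$, the network $\cQ$ has a witness. Hence $\cN$ has a witness at some $j$, and there is a morphism $\beta:(\cN,j)\to(\cQ,q)$.

By Lemma \ref{lemcore}(iii), there is $\gamma:\cK_t\to\cN$ such that $\alpha\beta\gamma$ is an isomorphism. So $\beta\gamma:\cK_t\to\cQ$ is injective on FSMs and on labels. It is therefore an isomorphism onto its image.
\end{proof}

Theorem \ref{thopt} concerns reductions to test networks. To say something about arbitrary algorithms, we need adapted instances with few states. Call a pattern \emph{proper} if its network is connected and each alphabet has at least two labels.

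\begin{lemma}\label{lemsmall}
Let $\cG$ be proper and $(\cP,p)=(\cK_t,i_t)$. Suppose that each of the sets $U_k,U_*$ has period at most $\mu$. Then an instance $\cN$ with at most $c_\cG\mu$ states per FSM can be built in time $c_\cG\mu^{O(1)}$, where $c_\cG$ is computable from $\cG$, such that $\cN$ has a witness if and only if $U\ne\varnothing$. Every witness has length at least $\min U$.
\end{lemma}

\begin{proof}
Let $\pi:\Sigma_j\to\Sigma_\cP$ be injective. List $\Sigma_j$ as $b_1,\dots,b_d$ so that $\pi(b_e)=a_{r_e}$ with $r_1<\dots<r_d$. Then
\[
\pi^*(w_x)=b_1^{r_1}\cdots b_d^{r_d}\;(b_1\cdots b_d)^{sx+1}\;b_d\cdots b_1.
\]
Since $d\ge2$, the first $d$ maximal blocks of equal labels are $b_1^{r_1},\dots,b_d^{r_d}$, and they determine $\pi$. Also, the repeated part and the final part begin with different labels. Therefore
\begin{equation}\label{eqprefix}
\pi^*(w_x)\text{ is a prefix of }\pi'^{*}(w_{x'})\quad\Longrightarrow\quad\pi=\pi'\text{ and }x=x'.
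\end{equation}

Let $W$ be one of the periodic sets. The language $\{\pi^*(w_x):x\in W\}$ has an automaton $R(\pi,W)$ with $O(s^2\mu)$ states. It consists of an initial path, a cycle that counts $x$ modulo the period, and a final path entered at the residues in $W$. Its only accepting state has no outgoing transition and can be reached from every state.

Let $M_j$ be the disjoint union of
\begin{enumerate}
\item[(a)] the automata $R(\pi,U_k)$ for $k\in\cP$ and $\pi\in\cG(j,k)$, and
\item[(b)] the automata $R(\pi,U_*)$ for $\pi\in\cG(j,p)$.
\end{enumerate}
The list (a) is nonempty by Lemma \ref{lemcore}(ii). Declare all states critical except the accepting states in (a). Then $L_0(M_j)=G_j$. The language $L_1(M_j)$ consists of the proper prefixes of the words of $G_j$ and all prefixes of the words accepted in (b). Both languages are respected by the bijections of $\cG$, so we have an instance.

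Consider $\pi^*(w_x)\in G_j$, with $\pi\in\cG(j,k)$ and $x\in U_k$. By \eqref{eqprefix}, it lies in $L_1(M_j)$ if and only if $\pi\in\cG(j,p)$ and $x\in U_*$. In that case the identity belongs to $\cG(k,p)$. This forces $k=p$, since otherwise sending $k$ to $p$ and fixing everything else would contradict Lemma \ref{lemcore}(i). Hence $L_0(M_j)\cap L_1(M_j)=A_j$, and the instance is adapted.

If $U\ne\varnothing$, then $\cN$ has a witness by Lemma \ref{lemadapt}(i) and Theorem \ref{thmain}. Conversely, let $w$ be a witness of $\cN$ at $j$. Lemma \ref{lemadapt}(ii) gives a morphism $(h,f):(\cN,j)\to(\cK_t,i_t)$ and a number $x\le|w|$ in $U_*$ and in all $U_{h(k)}$. By Lemma \ref{lemcore}(iii), $h$ is surjective. So $x\in U$.
\end{proof}

Recall that deciding whether a graph has a clique of size $q$ is $\mathrm W[1]$-complete with parameter $q$ \cite{DF}. An algorithm whose running time is a computable function of $q$ times a fixed polynomial would thus give $\mathrm{FPT}=\mathrm W[1]$.

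\begin{theorem}\label{thdich}
\leavevmode
\begin{enumerate}
\item[(i)] Fix a proper pattern. Among its instances with at most $n$ states per FSM that are not critically observable, the maximum length of a shortest ambiguous trace is $\Theta(n^{\kappa+1})$ as $n\to\infty$.
\item[(ii)] Let $\mathcal C$ be a recursively enumerable class of proper patterns. Consider the problem of deciding critical observability, given a pattern in $\mathcal C$ and an instance of it. If $\kappa$ is bounded on $\mathcal C$, the problem is solvable in polynomial time. Otherwise it is not, unless $\mathrm{FPT}=\mathrm W[1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Theorem \ref{thmain} and Proposition \ref{propwit}, some core has a witness shorter than $n^{\kappa+1}$. Lemmas \ref{lemcore}(ii) and \ref{lempull} turn it into a witness of $\cN$ at most $|\Sigma_\cN|$ times as long.

For the lower bound, take a core with $\kappa$ FSMs and let $\mu=\lfloor n/c_\cG\rfloor$. For large $n$, Bertrand's postulate gives $\kappa+1$ distinct primes between $\mu/2^{\kappa+1}$ and $\mu$. Let the $\kappa+1$ sets $U_k,U_*$ be the residue classes of $-1$ modulo these primes. Then $1+\min U$ is the product of the primes, which is $\Omega(n^{\kappa+1})$. Lemma \ref{lemsmall} gives the required instance.

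(ii) The bounded case is Corollary \ref{corlocal}. Suppose that $\kappa$ is unbounded. Let $q\ge2$, and let $\Gamma$ be a simple graph on $[0;v-1]$ with at least one edge. Enumerate $\mathcal C$ until a pattern appears with a core of at least $\binom q2$ FSMs. The time for this depends only on $q$. Choose distinct primes $\rho_1,\dots,\rho_q$ between $v$ and $2^qv$. To each pair $a<b$ in $[1;q]$ assign its own FSM $k$ of that core, and put
\[
U_k=\{x:\{x\bmod\rho_a,\ x\bmod\rho_b\}\text{ is an edge of }\Gamma\}.
\]
Let the other sets be $\mathbb N$. By the Chinese remainder theorem, all these sets are nonempty, and $U\ne\varnothing$ if and only if $\Gamma$ has a clique of size $q$. The periods are at most $4^qv^2$. So Lemma \ref{lemsmall} builds, in time $F(q)v^{O(1)}$ with $F$ computable, an instance that is critically observable if and only if there is no such clique. A polynomial algorithm for $\mathcal C$ would therefore give $\mathrm{FPT}=\mathrm W[1]$.
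\end{proof}

\section{An application to hierarchical and spatial networks}\label{sec5}

Consider a hierarchy such as a control centre, its sectors and the aircraft in each sector. We model it by a complete rooted tree of depth $d$ in which each internal node has $b\ge2$ children. A node $v$ at depth $e$ owns a separate copy $\Lambda_v$ of a nonempty label set $\Lambda^e$. Its FSM is a copy of a template for depth $e$, over the labels owned by $v$ and by its parent. The pattern consists of the natural renamings between nodes of equal depth.

The alphabets are pairwise different, so $N^{\min}=N=(b^{d+1}-1)/(b-1)$. Fix a branch from the root to a leaf. Send each node $v$ to the node $h(v)$ of the same depth on this branch, and send $\Lambda_v$ to $\Lambda_{h(v)}$. Since $h$ preserves parents, this is a morphism, and it fixes the branch. All morphisms preserve depth, so no image is smaller. Hence the cores are branches and $\kappa=m=d+1$. By Theorem \ref{thmain}, the hierarchy is critically observable if and only if one branch is, whatever the templates and the value of $b$.

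For $b=n=10$ and $d=2$ there are $111$ FSMs. The first two rows of Table \ref{tab} give $2^{1110}$ and $10^{222}$ states. The last row gives three searches on at most $10^4$ states each.

The network as a whole need not have any symmetry. Take any finite set of cells of the square grid, with one label for each side of a cell, so that adjacent cells share a label. Put in each cell a copy of one FSM whose languages $L_0$ and $L_1$ are invariant under exchanging left with right, and under exchanging top with bottom. Let the pattern be generated by translations and these exchanges. Again $N^{\min}=N$. Fix one cell. Send every vertical side to the vertical side of this cell whose abscissa has the same parity, and treat horizontal sides likewise. This is a morphism onto the fixed cell. So $\kappa=1$, and the array is critically observable if and only if a single cell is.

\section{Discussion}\label{sec6}

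We have replaced the bisimulation quotient of \cite{PPDD} by the cores of a pattern, and shown that no smaller test networks are valid for all its instances. We close with the origins of the method and the limits of the results.

Letting one component imitate another is a standard argument for systems of identical processes \cite{GS}. Similarity between modules has also been used in the verification of discrete event systems \cite{RL}, and graph fibrations relate the trajectories of different continuous networks \cite{NRS}. Lemma \ref{lempull} is in this tradition.

The characterization by morphisms is modelled on the theorems of Chandra and Merlin \cite{CM} and of Sagiv and Yannakakis \cite{SY} on conjunctive queries and their unions. Labels play the role of variables and FSMs that of relations, and Lemma \ref{lemcore} follows the usual theory of cores \cite{HN}. Labels carry no values, so the canonical database has to be replaced by a word. This is the purpose of $w_x$, whose multiplicities identify the labels.

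Theorem \ref{thdich}(ii) parallels Grohe's classification of constraint satisfaction problems \cite{Grohe}, and Corollary \ref{corlocal} parallels the algorithm of \cite{DKV}, which also avoids computing cores. There the deciding parameter is the treewidth of the core. Here it is the size, because even a chain of small FSMs can agree on a large number. This is consistent with the PSPACE-completeness of reachability in linear and star architectures \cite{MS}. The coding by residues goes back to \cite{SM}.

The optimality results are worst-case statements over the instances of a pattern, and a particular instance may admit further reduction. If the pattern relates no two FSMs, then $\kappa=N$ and only the gains of Section \ref{sec3} remain. The instances used for optimality can leave their critical states, so these proofs do not cover the subclass of permanent faults. We have also kept the convention of \cite{PPDD} that a state is critical when one of its coordinates is. We do not treat general critical sets, nor optimality under partial observation.

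\end{document}
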